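\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Simple Games Whose High Dimension\\ Survives Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A simple game is a monotone rule that turns $n$ yes/no votes into a decision. Its dimension is the least number of weighted games whose intersection is the rule. Olsen, Kurz, and Molinero constructed games of dimension at least $\frac1n\binom{n}{\lfloor n/2\rfloor}=2^{n-o(n)}$, and asked whether every simple game is nevertheless close to one of small dimension. We show that this is not so when distance is the fraction of coalitions on which two games differ. For every fixed $0\le\eps\le\frac12$, there are games of dimension at least $(1-2\eps)\frac1n\binom{n}{\lfloor n/2\rfloor}$ that have distance at least $\eps-o(1)$ from all simple games of dimension at most $2^{n-u(n)\sqrt n\ln^3n}$. Here $u(n)\to\infty$ may be chosen to grow arbitrarily slowly. The case $\eps=0$ is the earlier bound. The case $\eps=\frac12$ shows that $2^{n-o(n)}$ weighted games may be needed just to decide $51\%$ of the coalitions correctly. The term subtracted from $n$ in the exponent is optimal up to logarithmic factors. The games are obtained by the probabilistic method.
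\end{abstract}

\section{Introduction}

Suppose that $n$ voters have to accept or reject a proposal. In a \emph{weighted game}, each voter has a non-negative weight, and the proposal passes if its supporters reach a quota. A \emph{simple game} is only required to be monotone and non-constant. Any simple game can be implemented by holding several weighted votes and demanding that all of them succeed. The number of votes that this takes is the \emph{dimension} of the game.

The main theorem of Olsen, Kurz, and Molinero~\cite{OKM} provides, for every $n$, a simple game of dimension at least
\begin{equation}\label{eq:okm}
\frac1n\binom{n}{\lfloor n/2\rfloor}=2^{n-o(n)}.
\end{equation}
The proof only involves coalitions of one size, and these form a vanishing fraction of all coalitions. It leaves open whether high dimension disappears once a few wrong decisions are tolerated. Indeed, the conclusion of~\cite{OKM} asks, without fixing a distance, whether games of small dimension come close to all simple games. We measure distance by the fraction of coalitions that are decided differently, and study the following question:
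\begin{center}
How much of the bound~(\ref{eq:okm}) remains if errors are allowed?
\end{center}

\subsection{Related Work}

Taylor and Zwicker~\cite{TZ} gave games of dimension at least $2^{n/2-1}$ and the general upper bound $\binom{n}{\lfloor n/2\rfloor}$. Up to duality, the dimension is the threshold number of Hammer, Ibaraki, and Peled~\cite{HIP}. In the language of linear inequalities, the bound~(\ref{eq:okm}) also appears in work of Zuev and Trishin~\cite{ZT}. Olsen~\cite{Olsen} reduced the upper bound to the size of a binary covering code of radius one. All of these results concern exact representations.

Approximation has been studied for formulas in disjunctive and conjunctive normal form (DNF and CNF). A monotone CNF is an intersection of very special weighted games, with weights $0$ and $1$ and quota $1$. O'Donnell and Wimmer~\cite{OW} exhibited a monotone function for which every CNF with a small constant error has size $2^{\Omega(n/\log n)}$. This is the best published lower bound known to us for a monotone function when errors of both kinds are allowed. In the other direction, Blais, H{\aa}stad, Servedio, and Tan~\cite{BHST} showed that size $2^{n-\Omega(\sqrt n)}$ suffices for every monotone function and every constant error.

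For arbitrary Boolean functions, strong lower bounds follow by counting, see~\cite{BT}. This route is closed for simple games. By the Fourier concentration of monotone functions~\cite{BshT}, a simple game can be described up to constant error with $2^{O(\sqrt n\log n)}$ bits.

\subsection{Our Contribution}

We extend~(\ref{eq:okm}) from exact to approximate representations. For fixed $0\le\eps\le\frac12$ and any $u(n)\to\infty$, Theorem~\ref{thm:main} provides simple games with three properties.
\begin{enumerate}
\item[(a)] Their dimension is at least $(1-2\eps)\frac1n\binom{n}{\lfloor n/2\rfloor}$.
\item[(b)] They have distance at least $\eps-o(1)$ from every simple game of dimension at most $2^{n-u(n)\sqrt n\ln^3n}$.
\item[(c)] If $\eps>0$, approximating them with error $o(1)$ takes $2^{n-o(n)}$ linear inequalities, even if negative weights and non-monotone approximations are allowed.
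\end{enumerate}
For $\eps=0$, this is~(\ref{eq:okm}); we do not raise the exact bound itself. Distance $\frac12$ cannot be exceeded asymptotically, since one of the two constant rules attains it. Together with~\cite{BHST}, we find that the worst-case dimension at any fixed error in $(0,\frac12)$ lies between $2^{n-O(\sqrt n\log^3n)}$ and $2^{n-\Omega(\sqrt n)}$. Table~\ref{tab:bounds} compares the lower bounds.

\begin{table}[ht]
\centering
\caption{Worst-case lower bounds for monotone rules with $n$ voters.}
\label{tab:bounds}
\begin{tabular}{|l|c|c|c|}
\hline
Intersections of & Error & Lower bound & Source\\
\hline
weighted games & $0$ & $\frac1n\binom{n}{\lfloor n/2\rfloor}$ & \cite{OKM,ZT}\\
clauses & a small constant & $2^{\Omega(n/\log n)}$ & \cite{OW}\\
weighted games & any constant $<\frac12$ & $2^{n-O(\sqrt n\log^3n)}$ & here\\
arbitrary halfspaces & a constant $c(\gamma)>0$ & $2^{(1-\gamma)n}$, any $\gamma>0$ & here\\
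\hline
\end{tabular}
\end{table}

Our games combine the codes of Graham and Sloane~\cite{GS}, used as in~\cite{OKM}, with a version of Talagrand's random DNF~\cite{Tal}. The latter consists of many small random \emph{committees}, each of which can pass a proposal alone. The main step shows that adding a committee to a random coalition almost never changes the outcome in a game of low dimension. Forcing one term of a DNF to be true is also the idea behind the lower bound in~\cite{OW}. We first carry out the step as if every small set were a committee, and then transfer it to a sparse random family, in the spirit of transference principles such as~\cite{CG}.

\subsection{Outline}

Section~\ref{sec:prelim} collects tools and definitions. Section~\ref{sec:construction} describes the games and selects the committees. Section~\ref{sec:low} analyzes games of low dimension. The main theorem is stated and proved in Section~\ref{sec:main}.

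\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic Tools}

A \emph{$p$-random subset} of a set contains each element independently with probability $p$. Two random variables are \emph{close} if their laws have total variation distance $o(1)$ as $n\to\infty$. Closeness is preserved when the same randomized map is applied to both. We write $H$ for entropy and $I$ for mutual information, and use the chain rule and Pinsker's inequality, see~\cite{CT}.

We also need the contraction principle of Ledoux and Talagrand~\cite{LT}, in the form of \cite[Lemma~26.9]{SSBD}. If $\sigma_1,\dots,\sigma_r$ are independent uniform signs and $V\subseteq\mathbb{R}^r$ is bounded, then
\begin{equation}\label{eq:contraction}
\E\sup_{v\in V}\sum_i\sigma_i|v_i|\le\E\sup_{v\in V}\sum_i\sigma_iv_i .
\end{equation}

\subsection{Simple Games, Dimension, and Distance}

Let $N=\{1,\dots,n\}$ be the set of players. Its subsets are \emph{coalitions}, and $\mu$ denotes the uniform probability measure on $2^N$. A \emph{rule} is given by a family $L\subseteq2^N$ of \emph{losing} coalitions; all other coalitions \emph{win}. The rule is a \emph{simple game} if $\emptyset\in L$, $N\notin L$, and $L$ is closed under taking subsets. The \emph{distance} of two rules with losing families $L$ and $L'$ is $\mu(L\triangle L')$.

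A system of inequalities of the form $\sum_{i\in X}w_i\ge q$, with real coefficients, defines the rule in which $X$ wins if it satisfies all of them. A simple game is \emph{weighted} if it is defined by one inequality with all $w_i\ge0$. The \emph{dimension} of a simple game is the least number of weighted games whose inequalities together define it.

\begin{example}
For $1\le\ell\le n$, the family $L_\ell=\{X:|X|<\ell\}$ belongs to a weighted game. If $\ell<n$, we may add any coalitions of size $\ell$ to $L_\ell$ and still have a simple game. By Lemma~\ref{lem:dim} below, this can raise the dimension from $1$ to the value in~(\ref{eq:okm}). Yet the two games have distance $O(n^{-1/2})$.
\end{example}

\section{From Random Committees to Simple Games}\label{sec:construction}

Let $U\subseteq2^N$ be non-empty and closed under taking subsets, and let $0\le\ell<n$. Divide the members of $U$ of size $\ell$ into classes according to $\sum_{i\in X}i$ modulo $n$, and let $\mathcal M$ be a largest class. We write $\Gamma_{U,\ell}$ for the simple game with losing family $(U\cap L_\ell)\cup\mathcal M$. Later, $U$ will consist of the coalitions that contain no committee.

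\subsection{A Dimension Lemma}

The exact dimension is bounded by the swapping argument of~\cite{OKM,ZT}.

\begin{lemma}\label{lem:dim}
If $U$ contains at least $p\binom n\ell$ coalitions of size $\ell$, then $\Gamma_{U,\ell}$ has dimension at least $\frac pn\binom n\ell$.
\end{lemma}

\begin{proof}
We have $|\mathcal M|\ge\frac pn\binom n\ell$. With fewer than $|\mathcal M|$ inequalities, two distinct $X,Y\in\mathcal M$ violate the same one. Exchange a player of $X\setminus Y$ with a player of $Y\setminus X$. Both sums change modulo $n$, so both new coalitions win and satisfy the inequality. This is impossible, since their combined weight is that of $X$ and $Y$.
\end{proof}

\subsection{A Sampling Lemma}

The next lemma says that a random sample preserves the $\ell_1$-distances between all mixtures of sufficiently spread-out distributions.

\begin{lemma}\label{lem:sample}
Let $\cC$ be a $\pi$-random subset of a finite set $\Omega$, and put $\omega(C)=\one[C\in\cC]/\pi$. Let $\cT$ be a finite set of functions $P\colon\Omega\to[0,\zeta\pi]$ with $\sum_CP(C)\le1$, where $0<\zeta\ln|\cT|\le1$. Then
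\[
\E\sup_{P,Q\in\conv\cT}\Big|\sum_{C\in\Omega}(\omega(C)-1)\,|P(C)-Q(C)|\Big|\le16\sqrt{\zeta\ln|\cT|}.
\]
\end{lemma}

\begin{proof}
The sum vanishes for $P=Q$. It therefore suffices to bound the expected suprema of the sum and of its negative by $8\sqrt{\zeta\ln|\cT|}$ each. Replace the constant $1=\E\,\omega(C)$ by an independent copy of $\omega(C)$, using Jensen's inequality, and insert independent uniform signs $\sigma_C$. This bounds either expectation by
\[
2\,\E\sup_{P,Q}\sum_C\sigma_C\,\omega(C)|P(C)-Q(C)|
\le4\,\E\max_{P\in\cT}\sum_C\sigma_C\,\omega(C)P(C).
\]
Here we applied~(\ref{eq:contraction}) for fixed $\omega$, and used that a linear function on $\conv\cT$ attains its maximum on $\cT$. For $0<t\le1/\zeta$, we have
\[
\E\,e^{t\sigma_C\omega(C)P(C)}=1+\pi\big(\cosh(tP(C)/\pi)-1\big)\le e^{t^2\zeta P(C)}.
\]
Multiplying over $C$ and summing over $P$ shows that the expected maximum is at most $t^{-1}\ln|\cT|+t\zeta$. Take $t=\sqrt{\ln|\cT|/\zeta}$.
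\end{proof}

\subsection{The Committees}\label{subsec:committees}

Fix $0<\lambda_0\le1$ and a function $h=h(n)\to\infty$ with $h\le\ln n$. Let $\lambda\in[\lambda_0,1]$, and let $n$ be large. Until the end of Section~\ref{sec:low}, asymptotic estimates may depend on $h$ and $\lambda_0$, but they are uniform in $\lambda$ and in the rules considered. Put
\[
b=\ln n,\qquad k=\lfloor\sqrt n/h\rfloor,\qquad s=\lceil h^4b^2\sqrt n\,\rceil,\qquad \pi=\lambda2^k\Big/\binom nk,
\]
\[
\alpha=\frac kn,\qquad\beta=\frac bs,\qquad\kappa=\frac{2(b+3b^{2/3})}{n},\qquad\tau=\frac{\kappa(1+\alpha)}{\alpha}\sim\frac{2b}{k},
\]
\[
I_1=[b-b^{2/3},\,b+b^{2/3}],\qquad I_2=[b+2b^{2/3},\,b+4b^{2/3}].
\]

Let $\Omega$ be the set of $k$-subsets of $N$. For disjoint coalitions $Z$ and $S$, let $P_{Z,S}$ be the uniform distribution on $\{C\in\Omega:C\setminus Z=S\}$. If this set is empty, let $P_{Z,S}$ be uniform on $\Omega$. Call $Z$ \emph{large} if $|Z|\ge n/2-n/k$. For large $Z$ and $r\le k/2$,
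\[
\binom{|Z|}{k-r}\ge\Big(\frac12-\frac2k\Big)^k\binom n{k-r}\ge e^{-5}2^{-k}\Big(\frac k{2n}\Big)^r\binom nk .
\]
Consequently, if $Z$ is large and $|S|\le k/2$, then
\begin{equation}\label{eq:point}
P_{Z,S}(C)=O\big(\pi\,(2n/k)^{|S|}\big)\qquad\text{for all }C\in\Omega.
\end{equation}

Let $\cT$ consist of the zero function and the following functions on $\Omega$. In each case, $Z$ is large.
\begin{enumerate}
\item[(T1)] For pairwise disjoint $Z,G,A$, the function
$\E\big[\one[|B|\in I_1,|D|\in I_2]\,P_{Z,B\cup D}\big]$,
where $B$ is a $\beta$-random subset of $G$ and $D$ is an independent $\tau$-random subset of $A$.
\item[(T2)] For disjoint $Z,B$ with $|B|\le b+b^{2/3}$, the function
$\E\big[\one[|D|\in I_2]\,P_{Z,B\cup D}\big]$,
where $D$ is a $\kappa$-random subset of $N\setminus(Z\cup B)$.
\item[(T3)] For disjoint $Z,G$ with $|G|\ge n/b$, the function $\E\,P_{Z,B}$, where $B$ is a uniform $3$-subset of $G$.
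\end{enumerate}

Given a family $\cC\subseteq\Omega$ of \emph{committees}, put $\omega(C)=\one[C\in\cC]/\pi$, and let $m(X)$ be the number of committees contained in $X$.

\begin{lemma}\label{lem:committees}
There is a family $\cC\subseteq\Omega$ with the following properties.
\begin{enumerate}
\item[(C1)] $\big|\sum_{C\in\Omega}(\omega(C)-1)|P(C)-Q(C)|\big|\le n^{-1/7}$ for all $P,Q\in\conv\cT$.
\item[(C2)] $|\cC|=(\lambda+o(1))2^k$.
\item[(C3)] $\E[m(X\cup C)-m(X)]\le1+o(1)$, where $X\in2^N$ and $C\in\cC$ are independent and uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that a $\pi$-random subset of $\Omega$ has each property with probability $1-o(1)$.

First we check that all functions in $\cT$ are bounded by $n^{-4/3}\pi$. In each of the three cases, the argument $C$ determines the random sets. By~(\ref{eq:point}), a non-zero value of a function of type (T1) is at most
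\[
O(\pi)\Big(\frac{4\beta\tau n^2}{k^2}\Big)^{|B|}\Big(\frac{2\tau n}k\Big)^{|D|-|B|}
\le O(\pi)\Big(\frac9h\Big)^{b/2}(5b^3)^{5b^{2/3}},
\]
because the two bases are asymptotic to $8/h$ and $4bh^2$. For type (T2), we obtain
\[
O(\pi)\Big(\frac{4\kappa n^2}{k^2}\Big)^{|B|}\Big(\frac{2\kappa n}k\Big)^{|D|-|B|}
\le O(\pi)\,(9b^3)^{2b}\,e^{-b^{5/3}/3},
\]
because the bases are asymptotic to $8bh^2$ and $4bh/\sqrt n=o(e^{-b/3})$. Both bounds are eventually below $\pi e^{-2b}=\pi n^{-2}$. For type (T3), the bound is $O(\pi(b/k)^3)=O(\pi b^6n^{-3/2})$. As $|\cT|\le5^n$, Lemma~\ref{lem:sample} with $\zeta=n^{-4/3}$ gives an expected supremum of $O(n^{-1/6})$. Markov's inequality yields (C1).

The number $|\cC|$ is binomial with mean $\lambda2^k$, which gives (C2).

The committee $C$ itself contributes at most $1$ to the expectation in (C3). Any other committee $C'$ contributes $2^{-k}(2^{|C\cap C'|}-1)$. For a uniform $C'\in\Omega$, we have $\E\,2^{|C\cap C'|}=\sum_{S\subseteq C}\Pr[S\subseteq C']\le(1+k/n)^k$. So the sum of the contributions over all ordered pairs of distinct committees has expectation at most $\lambda^22^k(e^{k^2/n}-1)=O(2^k/h^2)$. With probability $1-o(1)$, this sum is at most $2^k/h$. Dividing by $|\cC|$ gives (C3).
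\end{proof}

We fix such a family $\cC$ and put
\[
U=\{X\subseteq N:m(X)=0\}.
\]
Let $X$ and $C$ be as in (C3). For a fixed committee, conditioning $X$ to contain it has the same effect as adding it to $X$. Hence every function $\phi\colon2^N\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:bias}
\E[m(X)\phi(X)]=|\cC|\,2^{-k}\,\E\,\phi(X\cup C).
\end{equation}
In particular, (C2) and (C3) give $\E\,m(X)=\lambda+o(1)$ and $\E\,m(X)^2\le3$.

\section{Games with Low Dimension}\label{sec:low}

We show that a game of low dimension has almost no correlation with $U$.

\subsection{An Exchange Lemma}

Consider a rule defined by linear inequalities. We call a losing coalition $X$ \emph{$r$-flexible} if there are an inequality violated by $X$ and sets $J(X)\subseteq X$ and $G(X)\subseteq N\setminus X$, both of size $r$, such that $w_i\ge w_j$ in this inequality for all $i\in J(X)$ and $j\in G(X)$. Exchanging players of $J(X)$ for equally many players of $G(X)$ then leaves the coalition losing.

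\begin{lemma}\label{lem:exchange}
In a rule defined by $d$ inequalities, all but at most $d(n+1)\sum_{i<2r}\binom ni$ losing coalitions are $r$-flexible.
\end{lemma}

\begin{proof}
Fix an inequality, and order the players by non-increasing weight. Suppose that $X$ violates the inequality and is not $r$-flexible. We claim that $|X\triangle T|<2r$ for one of the $n+1$ final segments $T$ of the order. If $|X|<r$, take $T=\emptyset$. Otherwise let $J$ consist of the first $r$ members of $X$, and let $T$ consist of all players after them. Then $|T\setminus X|<r$, as $X$ is not $r$-flexible, and $X\triangle T=J\cup(T\setminus X)$.
\end{proof}

\subsection{Two Comparisons}\label{subsec:compare}

Suppose that a set $G(X)\subseteq N\setminus X$ with $|G(X)|\le s$ is assigned to every coalition $X$, in an arbitrary way. Consider the following experiment.
\begin{itemize}
\item Choose $X\in2^N$ uniformly.
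\item Independently put each member of $X$ into a set $A$ with probability $\alpha$, into a set $R$ with probability $\alpha$, and otherwise into neither. Let $Z=X\setminus A$, so that $R\subseteq Z$.
\item Using fresh randomness, choose a $\beta$-random subset $B$ of $G(X)$, a $\tau$-random subset $D$ of $A$, and a $\kappa$-random subset $F$ of $N$.
\end{itemize}
The first comparison says that $D$ looks like a set of new players, although its members were present when $G(X)$ was chosen.

\begin{lemma}\label{lem:free}
The triples $(Z,B,D)$ and $(Z,B,F\setminus Z)$ are close.
\end{lemma}

\begin{proof}
Given $Z$, the set $A$ is an $\frac{\alpha}{1+\alpha}$-random subset of $N\setminus Z$. Hence, given $Z$, the sets $D$ and $F\setminus Z$ have the same law, and the latter is independent of $B$. The relative entropy of the first triple with respect to the second is therefore $I(B;D\mid Z)$.

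We bound it as in the proof of Shearer's inequality~\cite{CGFS}. Write $D=A\cap V$, where $V$ is an independent $\tau$-random subset of $N$, and put $a_i=\one[i\in A]$. The $a_i$ are independent given $Z$. For each fixed value $V_0$ of $V$, the chain rule thus gives
\begin{align*}
I(B;A\cap V_0\mid Z)&=\sum_{i\in V_0}I\big(a_i;B,(a_j)_{j\in V_0,\,j<i}\mid Z\big)\\
&\le\sum_{i\in V_0}I\big(a_i;B,(a_j)_{j<i}\mid Z\big).
\end{align*}
The last sum, extended over all $i\in N$, equals $I(B;A\mid Z)$. Averaging over $V$, we get
\[
I(B;D\mid Z)\le I(B;D\mid Z,V)\le\tau\,I(B;A\mid Z)\le\tau H(B).
\]
Finally, $H(B)\le\ln(n+1)+\E|B|\ln n=O(b^2)$ and $\tau b^2=o(1)$. The claim follows from Pinsker's inequality.
\end{proof}

The second comparison says that $B$ can be hidden in $R$.

\begin{lemma}\label{lem:hide}
The pairs $(Z\cup B,R\cup B)$ and $(Z,R)$ are close.
\end{lemma}

\begin{proof}
Let $\phi$ be a function of two coalitions with $|\phi|\le1$. For $S$ disjoint from $Z$, put
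\[
\partial_S\phi(Z,R)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\phi(Z\cup T,R\cup T).
\]
M\"obius inversion gives $\phi(Z\cup B,R\cup B)=\sum_{S\subseteq B}\partial_S\phi(Z,R)$. Thus
\begin{equation}\label{eq:mobius}
\E\,\phi(Z\cup B,R\cup B)-\E\,\phi(Z,R)=\sum_{S\ne\emptyset}\beta^{|S|}\,\E\big[\one[S\subseteq G(X)]\,\partial_S\phi(Z,R)\big].
\end{equation}
Put $\xi_i=(\one[i\in R]-\one[i\in A])/\alpha$ and $\xi_S=\prod_{i\in S}\xi_i$. We claim that
\[
\E\big[\one[S\subseteq G(X)]\,\partial_S\phi(Z,R)\big]=\E\big[\one[S\subseteq G(X\setminus S)]\,\xi_S\,\phi(Z,R)\big].
\]
To see this, condition on $X\setminus S$, $A\setminus S$, and $R\setminus S$. On the left, only the event $X\cap S=\emptyset$ contributes, and it has probability $2^{-|S|}$. On the right, only the events $\{R\cap S=T,\ A\cap S=S\setminus T\}$ with $T\subseteq S$ contribute. Each has probability $(\alpha/2)^{|S|}$, and on it $\xi_S=(-1)^{|S\setminus T|}\alpha^{-|S|}$. So the two sides agree.

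It follows that~(\ref{eq:mobius}) equals $\E[\rho\,\phi(Z,R)]$, where
\[
\rho=\sum_{S\ne\emptyset}\beta^{|S|}\,\one[S\subseteq G(X\setminus S)]\,\xi_S .
\]
Given $X$, the $\xi_i$ are independent with mean zero. Their variance is $2/\alpha$ for $i\in X$ and zero otherwise. The terms of $\rho$ are therefore orthogonal, and
\begin{align*}
\E\rho^2&=\sum_{S\ne\emptyset}(2\beta^2/\alpha)^{|S|}\Pr[S\subseteq X,\ S\subseteq G(X\setminus S)]\\
&=\sum_{S\ne\emptyset}(2\beta^2/\alpha)^{|S|}\Pr[S\subseteq G(X)]\ \le\ (1+2\beta^2/\alpha)^s-1 .
\end{align*}
Since $2s\beta^2/\alpha\sim2/h^3$, we obtain $\E|\rho|=o(1)$.
\end{proof}

\subsection{Adding a Committee}

Put $d^*=2^nn^{-2s-2}$.

\begin{lemma}\label{lem:add}
Let $L$ be the losing family of a simple game of dimension at most $d^*$. If $X\in2^N$ and $C\in\cC$ are independent and uniform, then
\[
\Pr[X\in L,\ X\cup C\notin L]=o(1).
\]
\end{lemma}

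\begin{proof}
Represent the game by at most $d^*$ inequalities with non-negative weights. We have $(n+1)\sum_{i<2s}\binom ni\le n^{2s+1}$. By Lemma~\ref{lem:exchange}, the $s$-flexible coalitions thus have measure at least $\mu(L)-1/n$. Fix $J(X)$ and $G(X)$ for each of them, and put $G(X)=\emptyset$ for all other coalitions. Run the experiment of Subsection~\ref{subsec:compare}, and then draw
\[
C_1\sim P_{Z,B\cup D},\qquad C_2\sim P_{Z,B\cup(F\setminus Z)},\qquad C_3\sim P_{Z,F\setminus Z}.
\]
These are elements of $\Omega$ and need not be committees.

\medskip\noindent\emph{Step 1: comparing the three sets.}
By Lemma~\ref{lem:free}, the pairs $(Z,C_1)$ and $(Z,C_2)$ are close.

The pairs $(Z\cup B,C_2)$ and $(Z,C_3)$ are also close. To see this, apply the following randomized map to both pairs in Lemma~\ref{lem:hide}. On input $(Z',R')$, it draws $F$ and returns $(Z',C')$, where $C'$ is uniform among the $k$-sets with $R'\subseteq C'$ and $C'\setminus Z'=F\setminus Z'$. If there is no such set, $C'$ is a fixed $k$-set. Since $|R|$ is binomial with mean $k/2$, we have $|R|+|B|+|F|\le k\le|Z|$ with probability $1-o(1)$. Given $Z$, $B$, $F$, and $|R|$, the set $R$ is a uniform subset of $Z$ of its size. On the above event, the two outputs therefore have the same conditional laws as $(Z\cup B,C_2)$ and $(Z,C_3)$.

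\medskip\noindent\emph{Step 2: typical events.}
Define
\begin{align*}
E_1&:\ X\text{ is $s$-flexible},\ |A\cap J(X)|\ge3b,\ Z\text{ is large},\ |B|\in I_1,\ |D|\in I_2;\\
E_2&:\ Z\text{ is large},\ |B|\le b+b^{2/3},\ |F\setminus(Z\cup B)|\in I_2;\\
E_3&:\ Z\text{ is large},\ |F\setminus Z|\in I_2.
\end{align*}
The size of $Z$ is binomial with mean $(n-k)/2$, and $n/k\ge h\sqrt n$. The sizes of $D$ and $F\setminus Z$ are binomial with mean $b+3b^{2/3}+o(1)$, and $\E|F\cap B|=o(1)$. Given an $s$-flexible $X$, the sizes of $B$ and $A\cap J(X)$ are binomial with means $b$ and $s\alpha\sim h^3b^2$. For all other $X$, the set $B$ is empty. Chebyshev's inequality now gives
\[
\Pr[E_1]=\mu(L)-o(1),\qquad\Pr[E_2]=1-o(1),\qquad\Pr[E_3]=1-o(1).
\]

On $E_1$, the coalition $Z\cup C_1=Z\cup D\cup B$ arises from $X$ by removing $A\setminus D$ and adding $B\subseteq G(X)$. At least $3b-|D|\ge|B|$ of the removed players lie in $J(X)$, and all weights are non-negative. Hence $Z\cup C_1$ loses on $E_1$.

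\medskip\noindent\emph{Step 3: passing to committees.}
For $Y\subseteq N$ and $C'\in\Omega$, put
\begin{align*}
\nu_i(Y,C')&=\Pr[E_i,\ Z=Y,\ C_i=C']\qquad(i=1,2,3),\\
\nu_2'(Y,C')&=\Pr[E_2,\ Z\cup B=Y,\ C_2=C'].
\end{align*}
Steps 1 and 2 show that
\begin{equation}\label{eq:dense}
\|\nu_1-\nu_2\|_1\le1-\mu(L)+o(1),\qquad\|\nu_2'-\nu_3\|_1=o(1).
\end{equation}
Each of these four functions has the form $\nu(Y,\cdot)=a_YQ_Y$ with $Q_Y\in\conv\cT$, $a_Y\ge0$, and $\sum_Ya_Y=1$. For $\nu_1$, conditioning on $(X,A)$ gives zero or a function of type (T1). For $\nu_2$ and $\nu_2'$, conditioning on $(Z,B)$ gives zero or a function of type (T2). For $\nu_3$, condition on $Z$ and use (T2) with $B=\emptyset$.

Let $\nu$ and $\nu'$ be two such functions, with coefficients $a_Y$ and $a_Y'$. Since $0\in\cT$, both $\nu(Y,\cdot)$ and $\nu'(Y,\cdot)$ lie in $(a_Y+a_Y')\conv\cT$. Applying (C1) for each $Y$ and summing, we get
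\begin{equation}\label{eq:sparse}
\sum_{Y,C'}\omega(C')\,|\nu(Y,C')-\nu'(Y,C')|\le\|\nu-\nu'\|_1+2n^{-1/7}.
\end{equation}
Now define
\[
\Psi(\nu)=\sum_{Y,C'}\omega(C')\,\nu(Y,C')\,\one[Y\cup C'\notin L].
\]
Step 2 gives $\Psi(\nu_1)=0$. Moreover, $\Psi(\nu_2)=\Psi(\nu_2')$, because $B\subseteq C_2$ on $E_2$. So~(\ref{eq:dense}) and~(\ref{eq:sparse}) imply
\begin{equation}\label{eq:psi}
\Psi(\nu_3)\le1-\mu(L)+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: evaluating $\Psi(\nu_3)$.}
For $k\le r\le n$, let $v_r$ be the probability that a uniform $r$-element superset of a uniform committee wins. The function $\nu_3$ is invariant under permutations of $N$. Hence, for $C'\subseteq Y$, the probability $\Pr[E_3,\ C_3=C',\ Z\cup C_3=Y]$ depends only on $|Y|$. As $Z\cup C_3=Z\cup F$ on $E_3$, we obtain
\[
\Psi(\nu_3)=\frac{|\cC|}{\pi\binom nk}\sum_r\Pr[E_3,\ |Z\cup F|=r]\,v_r .
\]
The factor in front is $1+o(1)$ by (C2). On the other hand,
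\[
\Pr[X\cup C\notin L]=\sum_r\Pr[|X\cup C|=r]\,v_r .
\]
The sizes $|Z\cup F|$ and $|X\cup C|$ have the laws $\mathrm{Bin}(n,\frac12+O(k/n))$ and $k+\mathrm{Bin}(n-k,\frac12)$. Since $k=o(\sqrt n)$, they are close by the local de Moivre--Laplace theorem. Thus~(\ref{eq:psi}) gives $\Pr[X\cup C\notin L]\le\Pr[X\notin L]+o(1)$. The lemma follows, since $X\notin L$ implies $X\cup C\notin L$.
\end{proof}

We turn this into a statement about $U$ with the recursion that underlies the Chen--Stein method~\cite{Chen}.

\begin{lemma}\label{lem:indep}
There is a positive sequence $\theta_n\to0$, depending only on $h$ and $\lambda_0$, such that the losing family $L$ of any simple game of dimension at most $d^*$ satisfies
\[
\big|\mu(L\cap U)-e^{-\lambda}\mu(L)\big|\le\theta_n .
\]
\end{lemma}

\begin{proof}
The integer $m(X\cup C)-m(X)$ is non-negative. It is positive unless $C\subseteq X$, which has probability $2^{-k}$. By (C3), it therefore equals $1$ with probability $1-o(1)$.

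Put $p_r=\Pr[X\in L,\ m(X)=r]$, and apply~(\ref{eq:bias}) to the indicator of $\{Y\in L:m(Y)=r+1\}$. With (C2) and Lemma~\ref{lem:add}, this gives
\[
(r+1)p_{r+1}=\lambda p_r+o(1).
\]
Hence $p_r=p_0\lambda^r/r!+o(1)$ for each fixed $r$. Markov's inequality gives $\sum_{r>r_0}p_r\le2/r_0$. Summing over $r\le r_0$ and letting first $n$ and then $r_0$ tend to infinity, we find $\mu(L)=e^\lambda p_0+o(1)$. Finally, $p_0=\mu(L\cap U)$.
\end{proof}

For $\lambda=\ln2$, the game with losing family $U$ thus has distance $\frac12+o(1)$ from every simple game of dimension at most $d^*$, although it has at most $2^{\sqrt n}$ minimal winning coalitions.

\subsection{Weights of Arbitrary Sign}

Step 2 above removes more players than it adds, which requires non-negative weights. Balanced exchanges give a weaker conclusion for all weights.

\begin{lemma}\label{lem:signed}
For every $\gamma>0$, there is a constant $K=K(\gamma,\lambda_0)$ such that the losing family $L$ of any rule defined by at most $2^{(1-\gamma)n}$ linear inequalities satisfies
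\[
\mu(L)\le K\sqrt{\mu(L\setminus U)}+o(1),
\]
where the error term may also depend on $\gamma$.
\end{lemma}

\begin{proof}
Choose $0<\delta<\frac14$ such that the binary entropy of $2\delta$, in bits, is less than $\gamma$. Put $r=\lfloor\delta n\rfloor$. By Lemma~\ref{lem:exchange}, all but $o(2^n)$ losing coalitions are $r$-flexible.

Choose $X$ uniformly, and stop unless $X$ is $r$-flexible and $|X|\ge n/2-n/k+3$. Otherwise choose independent uniform $3$-sets $A\subseteq J(X)$ and $B\subseteq G(X)$, put $Z=X\setminus A$ and $Y=Z\cup B$, and draw $C\sim P_{Z,B}$. Then $C\subseteq Y$ and $Y\in L$. Let $\nu(Y,C)$ be the probability of reaching the outcome $(Y,C)$. The total mass of $\nu$ is $\mu(L)-o(1)$. Given $(X,A)$, the law of $C$ is of type (T3), so $\sum_Y\nu(Y,\cdot)\in\conv\cT$. Property (C1) with $Q=0$ gives
\[
\sum_{Y,C}\omega(C)\nu(Y,C)\ge\mu(L)-o(1).
\]
An outcome $(Y,C)$ arises from at most $\binom k3\binom n3$ pairs $(B,A)$, each of which determines $X$. By~(\ref{eq:point}),
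\[
\nu(Y,C)\le\binom k3\binom n3\,2^{-n}\binom r3^{-2}\,O\big(\pi(n/k)^3\big)\le K'\pi2^{-n}
\]
for a constant $K'=K'(\delta,\lambda_0)$. Therefore $\mu(L)-o(1)\le K'\,\E\big[m(X)\one[X\in L]\big]$. Since $m$ vanishes on $U$ and $\E\,m(X)^2\le3$, the Cauchy--Schwarz inequality bounds this by $K'\sqrt{3\mu(L\setminus U)}$.
\end{proof}

\section{Simple Games with Robustly High Dimension}\label{sec:main}

It remains to choose the parameters $\lambda$ and $\ell$.

\begin{theorem}\label{thm:main}
Fix $0\le\eps\le\frac12$ and a function $u(n)\to\infty$. There are simple games $\Gamma_n$ with $n$ players, $n=1,2,\dots$, with the following properties.
\begin{enumerate}
\item[(a)] For every $n$, the dimension of $\Gamma_n$ is at least
\[
(1-2\eps)\,\frac1n\binom n{\lfloor n/2\rfloor}.
\]
\item[(b)] Every simple game of dimension at most $2^{n-u(n)\sqrt n\ln^3n}$ has distance at least $\eps-o(1)$ from $\Gamma_n$, where the error term depends only on $n$, $\eps$, and $u$.
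\item[(c)] If $\eps>0$, then for every $\gamma>0$ there is a constant $c=c(\eps,\gamma)>0$ such that, for large $n$, every rule defined by at most $2^{(1-\gamma)n}$ linear inequalities with arbitrary real coefficients has distance at least $c$ from $\Gamma_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The game $\Gamma_{2^N,\lfloor n/2\rfloor}$ satisfies (a) by Lemma~\ref{lem:dim}. We use it if $\eps=0$ or if $n$ is small. So let $\eps>0$, and let $n$ be large. With $\Phi$ the standard normal distribution function, define $p$ and $\ell$ as follows.
\begin{itemize}
\item If $\eps\le\frac14$, put $p=1-2\eps$ and $\ell=\lfloor n/2\rfloor$.
\item If $\frac14<\eps<\frac12$, put $p=\frac12$ and $\ell=\lfloor(n+t\sqrt n)/2\rfloor$, where $\Phi(t)=2\eps$.
\item If $\eps=\frac12$, put $p=\frac12$ and $\ell=n-1$.
\end{itemize}
In each case, $\frac12\le p<1$, $\mu(L_\ell)\ge\frac12-o(1)$, and
\begin{equation}\label{eq:choice}
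(1-p)\,\mu(L_\ell)=\eps+o(1),\qquad p\binom n\ell\ge(1-2\eps)\binom n{\lfloor n/2\rfloor}.
\end{equation}
In the second case, the last inequality holds because $\binom n\ell/\binom n{\lfloor n/2\rfloor}\to e^{-t^2/2}$ and $\frac12e^{-t^2/2}>1-\Phi(t)$ for $t>0$.

Put $h=\min(u(n)^{1/5},\ln n)$ and $\lambda_0=-\frac12\ln p$. Take $\theta_n$ from Lemma~\ref{lem:indep}, and define $\lambda$ by $e^{-\lambda}=p+\sqrt{\theta_n}$. Then $\lambda\in[\lambda_0,1]$. Let $U$ be the family from Subsection~\ref{subsec:committees}, and put $\Gamma_n=\Gamma_{U,\ell}$.

\medskip\noindent
(a) We may assume that $\eps<\frac12$, so that $\mu(L_n\setminus L_\ell)$ is bounded away from zero. Lemma~\ref{lem:indep}, applied to $L_n$ and $L_\ell$, shows that $U$ contains a fraction at least $e^{-\lambda}-O(\theta_n)\ge p$ of $L_n\setminus L_\ell$. As $U$ is closed under taking subsets, the fraction of $r$-sets that lie in $U$ is non-increasing in $r$. It is therefore at least $p$ for $r=\ell$. Now apply Lemma~\ref{lem:dim} and~(\ref{eq:choice}).

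\medskip\noindent
(b) Let $L$ be the losing family of a simple game of dimension $d\le2^{n-u(n)\sqrt n\ln^3n}$. Since $(2s+2)\log_2n=O(h^4\sqrt n\ln^3n)$, we have $d+1\le d^*$. So Lemma~\ref{lem:indep} applies to $L$, to $L_\ell$, and to $L\cup L_\ell$. By inclusion and exclusion, $\mu(V\cap U)=p\,\mu(V)+o(1)$ holds for $V=L_\ell\cap L$ and for $V=L_\ell\setminus L$. A coalition in $L_\ell$ loses in $\Gamma_n$ exactly if it lies in $U$. The distance of the two games is thus at least
\[
(1-p)\,\mu(L_\ell\cap L)+p\,\mu(L_\ell\setminus L)-o(1)\ge(1-p)\,\mu(L_\ell)-o(1)=\eps-o(1).
\]

\medskip\noindent
(c) The losing family of $\Gamma_n$ is contained in $U$ and has measure at least $\mu(L_\ell\cap U)\ge\frac14-o(1)$. Let $L$ be the losing family of the given rule. If $\mu(L)\le\frac18$, the distance is at least $\frac19$. Otherwise it is at least $\mu(L\setminus U)$, which is at least $(9K)^{-2}$ by Lemma~\ref{lem:signed}.
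\end{proof}

Let $d_n(\eps)$ be the least integer $d$ such that every simple game with $n$ players is within distance $\eps$ of a simple game of dimension at most $d$.

\begin{corollary}
For every fixed $0<\eps<\frac12$,
\[
2^{n-O(\sqrt n\log^3n)}\le d_n(\eps)\le2^{n-\Omega(\sqrt n)}.
\]
\end{corollary}

\begin{proof}
Put $a_n=(n-\log_2d_n(\eps))/(\sqrt n\ln^3n)$. Theorem~\ref{thm:main}(b), applied with $\frac12$ in place of $\eps$, shows that $a_n<u(n)$ for all large $n$, whichever function $u(n)\to\infty$ is chosen. Hence $a_n$ is bounded above.

The upper bound is due to~\cite{BHST}, where it is proved that every monotone $f\colon\{0,1\}^n\to\{0,1\}$ is within distance $\eps$ of a DNF $g\le f$ with $2^{n-\Omega_\eps(\sqrt n)}$ terms. Apply this to $f(X)=\one[N\setminus X\text{ loses}]$. Delete all negated literals from the satisfiable terms, discard the other terms, and add the term containing all variables. This can only increase $g$, and it preserves $g\le f$ by monotonicity. The rule in which $X$ wins if it meets every term is now a simple game within distance $\eps$ of the given one. It is the intersection of one weighted game per term.
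\end{proof}

\section{Conclusion}

The lower bound $2^{n-o(n)}$ on the worst-case dimension does not depend on exactness. It persists for every fixed error below $\frac12$, and it does so for games whose exact dimension is at least a constant multiple of~(\ref{eq:okm}). For the uniform distance, this answers the question of Olsen, Kurz, and Molinero in the negative.

Three problems remain. The first is to find the exact order of $n-\log_2d_n(\eps)$. The second is to replace the random committees by explicit ones. The third concerns weights of arbitrary sign: our bound $2^{(1-\gamma)n}$ requires an error that is small in terms of $\gamma$, and we do not know whether $2^{n-o(n)}$ such inequalities can be necessary at a fixed positive error.

\end{document}
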